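\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\AS}{\texttt{AS-$\ell_1$}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\sign}{sgn}

\begin{document}

\title{Optimal complexity over the $\ell_1$-ball of an active-set non-monotone projected gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cristofari, De Santis, Lucidi and Rinaldi proposed an active-set algorithm for minimizing a possibly non-convex function with $L$-Lipschitz gradient over the $\ell_1$-ball of radius $\tau$ in $\R^n$, and proved that its limit points are stationary. We strengthen this theorem to a complexity bound that no method can improve. Over the whole run, only $O(\eta^{-2})$ iterates violate stationarity by more than $\eta$, with a constant independent of $n$. This holds whenever the active-set parameter is at most $2/(\tau^2nL)$, and the algorithm can cycle for every larger value. From a suitable starting point, it reaches accuracy $\eta$ with $O(K^2\min\{1,\log(2n)/\log K\})$ evaluations, where $K=L\tau^2/\eta$. We prove a matching lower bound for all randomized methods, in every dimension above a constant multiple of $\log^3K$.
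\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{prob}
\min\{\varphi(x)\colon x\in\B\},\qquad \B=\{x\in\R^n\colon\|x\|_1\le\tau\},
\end{equation}
where $\tau>0$ and the gradient of $\varphi\colon\R^n\to\R$ is $L$-Lipschitz in the Euclidean norm $\|\cdot\|$. The LASSO is the best known example, but convexity is not assumed here. We write $\varphi^*$ for the optimal value and measure the stationarity violation at $x\in\B$ by the Frank-Wolfe gap
\begin{equation}\label{gap}
G(x)=\max_{y\in\B}\nabla\varphi(x)^T(x-y)=\nabla\varphi(x)^Tx+\tau\|\nabla\varphi(x)\|_\infty .
\end{equation}
This function is continuous and non-negative, and its zeros are the stationary points.

Cristofari, De Santis, Lucidi and Rinaldi~\cite{CDLR} introduced for~\eqref{prob} the algorithm \AS, which alternates an active-set step with a non-monotone projected-gradient step. Their main theorem states that all limit points are stationary, provided that a parameter $\epsilon$ is smaller than $1/(\tau^2nL)$. No rate is given. For the related method on the simplex, asymptotic linear rates are known under additional assumptions~\cite{simplex}.

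For other algorithms, the number of iterations needed to reach accuracy $\eta$ for the first time is known to be $O(\eta^{-2})$; see~\cite{BRZ,LJ} for Frank-Wolfe variants and~\cite{CST,GS} for non-monotone line searches. A bound on the \emph{total} number of iterates that miss the accuracy is stronger, as it implies that all limit points are stationary. Bounds of this kind are available for monotone methods~\cite{BCLL,LLLSS}. For the non-monotone rule of~\cite{GLL}, which \AS\ uses, rates for the whole sequence have been obtained under the Kurdyka-{\L}ojasiewicz property~\cite{QTPQ}.

Without constraints, the order $\eta^{-2}$ is optimal. This was proved in high dimension in~\cite{CDHS}, and recently in every fixed dimension from seven on~\cite{ZLS} (from six on, up to logarithms~\cite{OP}). Those results do not settle the question for~\eqref{prob}. On a bounded domain of fixed dimension, a grid search lowers the exponent~\cite{BM,Vav}. In high dimension the $\ell_1$-ball is very small, and for convex objectives this does help: the optimal error after $k$ evaluations is $L\tau^2/k^3$ up to logarithms, instead of $L\tau^2/k^2$~\cite{Log,Ouy}.

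Here we show that \AS\ is an optimal method for the non-convex problem. Let
\begin{equation}\label{Krho}
K=\frac{L\tau^2}{\eta}\ge2,\qquad \rho=\min\Bigl\{1,\frac{\log(2n)}{\log K}\Bigr\}.
\end{equation}
Our results are the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $\epsilon\le2/(\tau^2nL)$, the unmodified algorithm produces in total $O(L\tau^2(\varphi(x^0)-\varphi^*)/\eta^2)$ iterates with $G(x^k)>\eta$. The constant depends neither on $n$ nor on $\epsilon$ (Theorem~\ref{th:main}). This contains the main theorem of~\cite{CDLR}, and the threshold on $\epsilon$ is exact (Proposition~\ref{prop:cycle}).
\item From a suitable starting point, $O(\rho K^2)$ evaluations suffice to reach $G\le\eta$ (Corollary~\ref{cor:upper}). This is $o(K^2)$ whenever $\log n=o(\log K)$.
\item If $n$ exceeds a constant multiple of $\log^3K$, every method needs $\Omega(\rho K^2)$ evaluations, even if it is randomized, uses derivatives of all orders and evaluates infeasible points (Theorem~\ref{th:lower}). The two bounds also match when the initial optimality gap is prescribed.
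\end{enumerate}

Section~\ref{sec:est} recalls the active-set estimate and proves a new descent inequality for it. Section~\ref{sec:alg} contains the analysis of the algorithm, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conc} some final comments.

\section{The active-set estimate}\label{sec:est}
For $\epsilon>0$ and $x\in\B$, the estimate of~\cite{CDLR} can be written as
\begin{equation}\label{est}
A_{\ell_1}(x)=\bigl\{i\colon \max\{0,sx_i\}\le\epsilon\tau\nabla\varphi(x)^T(s\tau e_i-x)\text{ for both }s=\pm1\bigr\}.
\end{equation}
Its complement in $\{1,\dots,n\}$ is denoted by $N_{\ell_1}(x)$. At a non-stationary $x$, the \emph{active-set step} selects an index $j$ maximizing $|\nabla_j\varphi(x)|$ and moves to
\begin{equation}\label{step}
\tilde x=x-\sum_{i\in A_{\ell_1}(x)}x_ie_i-\sign(\nabla_j\varphi(x))\,S(x)\,e_j,
\qquad S(x)=\sum_{i\in A_{\ell_1}(x)}|x_i|.
\end{equation}
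Clearly $\|\tilde x\|_1\le\|x\|_1$. We will also use the vertex $v(x)=-\tau\sign(\nabla_j\varphi(x))e_j$, which attains the maximum in~\eqref{gap}.

\subsection{Descent property}
\begin{assumption}\label{ass}
The parameter in~\eqref{est} satisfies $0<\epsilon\le 2/(\tau^2nL)$.
\end{assumption}

The argument of~\cite{simplex,CDLR} gives a decrease proportional to $\|\tilde x-x\|^2$ for all $\epsilon$ strictly below this threshold, with a coefficient that vanishes at the threshold. We follow that argument, but keep a term that it discards. The resulting inequality involves none of $\epsilon$, $n$ and $L$.

\begin{proposition}\label{prop:descent}
Let $x\in\B$ be non-stationary. Then $j\in N_{\ell_1}(x)$ and $\|\tilde x-x\|^2\le2S(x)^2$. Moreover, under Assumption~\ref{ass},
\begin{equation}\label{descent}
\varphi(x)-\varphi(\tilde x)\ge S(x)G(x)/\tau .
\end{equation}
\end{proposition}

\begin{proof}
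We omit the argument $x$ and put $g=\nabla\varphi(x)$, $A=A_{\ell_1}(x)$, $u=\tilde x-x$. Since $g^T(v-x)=-G<0$, definition~\eqref{est} gives $j\notin A$. Hence $|A|\le n-1$ and
\[
\|u\|^2=\sum_{i\in A}x_i^2+S^2\le\min\Bigl\{2S^2,\ n\sum_{i\in A}x_i^2\Bigr\}.
\]
With $v_i=\tau\sign(x_i)e_i$ we have $u=\sum_{i\in A}(|x_i|/\tau)(v-v_i)$. By~\eqref{est} and Assumption~\ref{ass},
\[
-g^Tu=\sum_{i\in A}\frac{|x_i|}{\tau}\bigl(g^T(v_i-x)+G\bigr)
\ge\frac1{\epsilon\tau^2}\sum_{i\in A}x_i^2+\frac{SG}\tau
\ge\frac L2\|u\|^2+\frac{SG}\tau .
\]
It remains to use $\varphi(\tilde x)\le\varphi(x)+g^Tu+\frac L2\|u\|^2$.
\end{proof}

\section{The algorithm}\label{sec:alg}
Algorithm~\ref{alg} restates the method of~\cite{CDLR}. The coefficients $m^k$ are arbitrary within their bounds, so safeguarded spectral choices are covered.

\begin{algorithm}[ht]
\caption{\AS}\label{alg}
Data: $x^0\in\B$, $\epsilon>0$, $\gamma,\delta\in(0,1)$, $0<\underline m\le\overline m$, an integer $n_m\ge0$. For $k=0,1,\dots$
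\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Stop if $G(x^k)=0$. Otherwise obtain $\tilde x^k$ from $x^k$ by~\eqref{step}.
\item Pick $m^k\in[\underline m,\overline m]$. Let $\hat x^k$ be the projection of $\tilde x^k-m^k\nabla\varphi(\tilde x^k)$ onto $\B^k=\{x\in\B\colon x_i=0\ \forall i\in A_{\ell_1}(x^k)\}$. Put $d^k=\hat x^k-\tilde x^k$ and $p^k=-\nabla\varphi(\tilde x^k)^Td^k$.
\item If $p^k\le0$, put $\alpha^k=0$. Otherwise let $\alpha^k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
\[
\varphi(\tilde x^k+\alpha d^k)\le\max_{0\le i\le\min\{n_m,k\}}\varphi(\tilde x^{k-i})-\gamma\alpha p^k .
\]
\item Put $x^{k+1}=\tilde x^k+\alpha^kd^k$.
\end{enumerate}
\end{algorithm}

\subsection{Global convergence analysis}
Let $a^k=\varphi(x^k)-\varphi(\tilde x^k)$ and
\[
\Lambda=\max\Bigl\{\frac1{\underline m},\frac L{\delta(1-\gamma)}\Bigr\},\qquad
\omega=\frac\gamma{2+L\overline m},\qquad
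\psi(t)=\min\Bigl\{\frac t4,\frac{t^2}{64\Lambda\tau^2}\Bigr\}.
\]
We begin by showing that one of the two steps makes progress measured by the gap over the whole ball, although the projection is only onto $\B^k$.

\begin{lemma}\label{lem:progress}
Under Assumption~\ref{ass}, every iteration satisfies $a^k\ge0$, $\|d^k\|^2\le m^kp^k$ and
\[
a^k+\alpha^kp^k\ge\psi(G(x^k)).
\]
Every stepsize rejected by the line search exceeds $2(1-\gamma)/(L\overline m)$.
\end{lemma}

\begin{proof}
We drop the index $k$ and keep the notation of the previous proof. By~\eqref{descent}, $a\ge0$. Put $\tilde g=\nabla\varphi(\tilde x)$ and $\tilde G=\tilde g^T(\tilde x-v)$. The projection satisfies $m\tilde g^T(\hat x-y)\le d^T(y-\hat x)$ for all $y\in\B^k$. Both $\tilde x$ and $v$ lie in $\B^k$, because $j\notin A$. These two choices of $y$ give
\begin{equation}\label{proj}
\|d\|^2\le mp,\qquad \tilde G\le p+2\tau\|d\|/m .
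\end{equation}
The reference value of the line search is at least $\varphi(\tilde x)$. A rejected stepsize $\alpha'$ therefore satisfies $-\alpha'p+\frac L2\alpha'^2\|d\|^2>-\gamma\alpha'p$, that is,
\begin{equation}\label{reject}
\alpha'>\frac{2(1-\gamma)p}{L\|d\|^2}\ge\frac{2(1-\gamma)}{L\overline m}.
\end{equation}

Suppose first that $\tilde G<G/2$. Using $-g^Tu\le a+\frac L2\|u\|^2$, then $\|u\|\le\sqrt2S$ and $S\le\tau$, and finally~\eqref{descent}, we find
\[
\begin{split}
G=-g^Tu+g^T(\tilde x-v)&\le a+\tfrac L2\|u\|^2+\tilde G+2\tau L\|u\|\\
&\le\tilde G+a+4L\tau S\le\tilde G+a+4L\tau^2a/G .
\end{split}
\]
Thus $a\ge G/4$ or $a\ge G^2/(16L\tau^2)$, and in both cases $a\ge\psi(G)$.

Suppose now that $\tilde G\ge G/2$. Then $d\ne0$ and $p>0$ by~\eqref{proj}. If $\alpha=1$, we deduce from~\eqref{proj} that $G/2\le p+2\tau\sqrt{p/m}$. So $p\ge G/4$ or $p\ge mG^2/(64\tau^2)$, and $\alpha p\ge\psi(G)$. If $\alpha<1$, we deduce from~\eqref{proj} and $\|d\|\le2\tau$ that $G/2\le4\tau p/\|d\|$. Applying~\eqref{reject} to $\alpha/\delta$,
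\[
\alpha p\ge\frac2\Lambda\,\frac{p^2}{\|d\|^2}\ge\frac{G^2}{32\Lambda\tau^2}\ge\psi(G).\qedhere
\]
\end{proof}

A non-monotone step can undo earlier progress. The next lemma shows that a fraction $\omega$ of it always survives. Let
\[
M^k=\max_{0\le i\le\min\{n_m,k\}}\varphi(x^{k-i}).
\]

\begin{lemma}\label{lem:memory}
Under Assumption~\ref{ass}, the sequence $\{M^k\}$ is non-increasing and
\begin{equation}\label{rec}
\varphi(x^{k+1})\le(1-\omega)M^k+\omega\bigl(\varphi(x^k)-\psi(G(x^k))\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Since $a^i\ge0$ for all $i$, the line search gives
\[
\varphi(x^{k+1})\le M^k-\gamma\alpha^kp^k .
\]
Since $(\alpha^k)^2\|d^k\|^2\le\overline m\alpha^kp^k$, Lipschitz continuity of the gradient gives
\[
\varphi(x^{k+1})\le\varphi(x^k)-(a^k+\alpha^kp^k)+\tfrac12L\overline m\,\alpha^kp^k .
\]
Average the two inequalities with weights $1-\omega$ and $\omega$. As $\omega L\overline m/2\le\gamma/2\le(1-\omega)\gamma$, Lemma~\ref{lem:progress} yields~\eqref{rec}. In particular $\varphi(x^{k+1})\le M^k$, whence $M^{k+1}\le M^k$.
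\end{proof}

We can now prove the strengthened convergence theorem. If the algorithm stops, we extend $\{x^k\}$ as a constant sequence; Lemma~\ref{lem:memory} remains true.

\begin{theorem}\label{th:main}
Suppose that \AS\ is run under Assumption~\ref{ass}, and put $\Delta^0=\varphi(x^0)-\varphi^*$ and $\nu=n_m+1$. Then
\begin{equation}\label{sum}
\sum_{k=0}^\infty\psi(G(x^k))\le\nu\,\omega^{-\nu}\Delta^0 .
\end{equation}
In particular, $\sum_kG(x^k)^2<\infty$ and all limit points of $\{x^k\}$ are stationary. Moreover, for $0<\eta\le16\Lambda\tau^2$,
\begin{align}
\bigl|\{k\colon G(x^k)>\eta\}\bigr|&\le\frac{64\nu}{\omega^{\nu}}\,\frac{\Lambda\tau^2\Delta^0}{\eta^2},\label{count}\\
\min\{k\colon G(x^k)\le\eta\}&\le\nu+\frac{64\nu}{\omega}\,\frac{\Lambda\tau^2\Delta^0}{\eta^2}.\label{first}
\end{align}
\end{theorem}

\begin{proof}
Fix $k$. We claim that $\varphi(x^{k+i})\le M^k-\omega^i\psi(G(x^k))$ for all $i\ge1$. For $i=1$ this follows from~\eqref{rec}. The induction step follows from $\varphi(x^{k+i+1})\le(1-\omega)M^k+\omega\varphi(x^{k+i})$, which is again a consequence of Lemma~\ref{lem:memory}. Taking the maximum over $i=1,\dots,\nu$ gives
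\[
\omega^\nu\psi(G(x^k))\le M^k-M^{k+\nu}.
\]
Summing over $k$ and using $\varphi^*\le M^k\le\varphi(x^0)$, we obtain~\eqref{sum}. The function $\psi$ is increasing and equals $t^2/(64\Lambda\tau^2)$ for $t\le16\Lambda\tau^2$. This gives square summability and~\eqref{count}, and continuity of $G$ gives the statement on limit points.

Finally, suppose that $G(x^k)>\eta$ for all $k<r\nu$, with $r$ an integer. For these $k$, \eqref{rec} gives $\varphi(x^{k+1})\le M^k-\omega\psi(\eta)$. Hence $M^{r\nu}\le M^0-r\omega\psi(\eta)$ and $r\le\Delta^0/(\omega\psi(\eta))$, which proves~\eqref{first}.
\end{proof}

\begin{remark}
Assumption~\ref{ass} was used only through~\eqref{descent}, which can be tested without knowing $L$. One may thus start from any $\epsilon^0>0$ and, whenever~\eqref{descent} fails, halve $\epsilon$ and repeat the active-set step. Theorem~\ref{th:main} holds unchanged, and at most $\max\{0,\lceil\log_2(\epsilon^0\tau^2nL/2)\rceil\}$ steps are repeated. A rule of this type, with a different test, is used in the experiments of~\cite{CDLR}.
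\end{remark}

\subsection{Choice of the starting point}
Following Vavasis~\cite{Vav}, we reduce $\Delta^0$ by a grid search. The grid and the sampling argument, which goes back to Maurey, are standard in optimization over the simplex~\cite{BdK,Nes}.

\begin{proposition}\label{prop:start}
Let $K$ and $\rho$ be as in~\eqref{Krho}. A point $x^0\in\B$ with $\varphi(x^0)-\varphi^*\le\rho L\tau^2$ can be computed with at most $K$ evaluations of $\varphi$ or $\nabla\varphi$.
\end{proposition}

\begin{proof}
Let $x^*$ be a minimizer and $r=\lfloor\log K/\log(2n)\rfloor$. If $r=0$, then $\rho=1$, and a vertex $x^0$ minimizing $\nabla\varphi(0)^Tx$ over $\B$ satisfies
\[
\varphi(x^0)\le\varphi(0)+\nabla\varphi(0)^Tx^*+\tfrac12L\tau^2\le\varphi^*+L\tau^2 .
\]
If $r\ge1$, let $x^0$ be the best among the at most $(2n)^r\le K$ averages of $r$ vertices of $\B$, repetitions allowed. Write $x^*$ as the mean of a random vertex and let $X$ be the average of $r$ independent copies of it. Then $\mathbb EX=x^*$ and $\mathbb E\|X-x^*\|^2\le\tau^2/r$. Hence $\varphi(x^0)\le\mathbb E\varphi(X)\le\varphi^*+L\tau^2/(2r)$, and $2r\ge1/\rho$.
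\end{proof}

For $\Delta\in(0,\infty]$, let $\mathcal F(L,\Delta)$ be the class of functions on $\R^n$ with $L$-Lipschitz gradient and $\varphi(0)-\varphi^*\le\Delta$. Put
\begin{equation}\label{Q}
Q=\frac{L\tau^2}{\eta^2}\min\{\Delta,\rho L\tau^2\},
\end{equation}
so that $Q=\rho K^2$ when $\Delta=\infty$.

\begin{corollary}\label{cor:upper}
Let $\varphi\in\mathcal F(L,\Delta)$ and $K\ge2$. Start \AS\ from the origin if $\Delta\le\rho L\tau^2$, and from the point of Proposition~\ref{prop:start} otherwise. Under Assumption~\ref{ass}, a point with $G\le\eta$ is reached after $O(1+Q)$ evaluations of $\varphi$ and $\nabla\varphi$. The constant depends only on $\gamma$, $\delta$, $n_m$, $L\underline m$ and $L\overline m$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:progress}, each iteration uses $O(1)$ evaluations. Apply~\eqref{first}, and note that $Q=\rho K^2\ge K^2/\log_2K\ge K$ whenever Proposition~\ref{prop:start} is used.
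\end{proof}

\section{Worst-case results}\label{sec:lower}
We first examine the role of $\epsilon$ and $n_m$ in Theorem~\ref{th:main}. We then build instances on which every method needs $\Omega(Q)$ evaluations.

\subsection{Sharpness with respect to the parameters}
Above the threshold of Assumption~\ref{ass}, convergence can fail even for the LASSO.

\begin{proposition}\label{prop:cycle}
Let $n\ge2$, $\kappa=\epsilon\tau^2nL>2$ and $0<\gamma<(\kappa-2)/(2\kappa-2)$. There are $b\in\R^n$, $x^0\in\B$ and a constant choice of $m^k$ such that, for $\varphi(x)=\frac L2\|x-b\|^2$ and all $\delta$ and $n_m$, \AS\ alternates between two non-stationary points.
\end{proposition}

\begin{proof}
Put $\mu=2(1-\gamma)$, so that $\kappa(1-1/\mu)>1$. Choose $S\in(0,\tau)$ with
\begin{equation}\label{Schoice}
\kappa(1-1/\mu)(1-S/\tau)\ge1 .
\end{equation}
Let $e$ be the vector of ones, $u=(-1,\frac1{n-1},\dots,\frac1{n-1})^T$, $x(t)=\tau e_1+tu$ and $t^*=S/\mu\in(0,S)$. Take $b=x(t^*)+\tau e$, $x^0=x(S)$ and $m^k=\mu/L$. For $t\in[0,\tau]$, the vector $e$ is an outer normal to $\B$ at $x(t)$, so $x(t^*)$ is the unique stationary point. For $t\in[0,S]$, all components of $g(t)=\nabla\varphi(x(t))=L((t-t^*)u-\tau e)$ are negative, and
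\begin{equation}\label{mult}
g(t)^T(\tau e_i-x(t))=\frac{Ln}{n-1}(t-t^*)(\tau-t),\qquad i\ge2 .
\end{equation}
By~\eqref{Schoice} and~\eqref{mult}, $A_{\ell_1}(x(S))=\{2,\dots,n\}$. So the active-set step from $x(S)$ leads to $x(0)=\tau e_1$. As $g_1(0)<0$, the direction is zero and the next iterate is $x(0)$.

At $x(0)$ no index is active, by~\eqref{mult} for $i\ge2$ and directly by~\eqref{est} for $i=1$. The projection of $x(0)-(\mu/L)g(0)=x(S)+\mu\tau e$ is $x(S)$, so $d=Su$. Since $u^Te=0$,
\[
\varphi(x(S))-\varphi(x(0))=-L\|u\|^2St^*(1-\mu/2)=\gamma\,g(0)^Td .
\]
The unit stepsize is accepted and the algorithm returns to $x(S)$.
\end{proof}

The bound~\eqref{first} is linear in the memory length, whereas~\eqref{count} is exponential in it. The exponential growth cannot be avoided.

\begin{proposition}\label{prop:memory}
Let $n=1$, $L=108$, $m^k\equiv1$ and $n_m\ge2$. There are $\varphi$, $\tau$, $x^0$ and $\eta\le L\tau^2$ such that $L\tau^2\Delta^0/\eta^2$ is bounded by an absolute constant, while at least $2^{n_m-1}$ iterates satisfy $G(x^k)>\eta$.
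\end{proposition}

\begin{proof}
Let $r=\lfloor n_m/2\rfloor$ and $T=2r4^r$. For $0\le k\le T$ put
\[
g_k=2^{\operatorname{dist}(k,2r\mathbb Z)},\qquad z_k=\sum_{i<k}g_i,\qquad f_k=-4\lceil k/(2r)\rceil-4(g_k^2-1).
\]
On $[0,z_T]$, let $\varphi$ be the piecewise cubic Hermite interpolant with $\varphi(z_k)=f_k$ and $\varphi'(z_k)=-g_k$. Since $g_{k+1}\le2g_k$ and $|f_{k+1}-f_k|\le16g_k^2$, on each piece we have
\[
|\varphi''|\le6|f_{k+1}-f_k|/g_k^2+4(g_k+g_{k+1})/g_k\le108 .
\]
For $t>0$ set $\varphi(-t)=t$ and $\varphi(z_T+t)=f_T-t+t^2/2$. Take $\tau=2z_T$, $x^0=0$ and $\eta=2^r\tau/4$. Then $\Delta^0=O(4^r)$, so $L\tau^2\Delta^0/\eta^2=O(1)$.

For $n=1$ the estimate is empty at non-stationary points. If $k<T$ and $k_0=2r\lfloor k/(2r)\rfloor$, then $k-k_0\le n_m$ and $f_{k+1}=f_{k_0}-4g_{k+1}^2\le f_{k_0}-g_k^2$. By induction, the unit stepsizes are accepted and $x^k=z_k$ for $k\le T$. For $4^r$ of these indices $g_k=2^r$, and then $G(x^k)=g_k(\tau-z_k)\ge2\eta$.
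\end{proof}

\subsection{A family of hard instances}
As in~\cite{CDHS}, we use smooth switches to make a function disclose hidden information one piece at a time. A plain chain does not suffice, however. A chain of length $T$ moves $T$ variables by about $\eta/(L\tau)$ each, and so fits in $\B$ only for $T=O(K)$. We arrange the switches in a binary tree instead. When a subtree has been traversed, a few variables of larger size record this fact, and the variables of the subtree are released for reuse, as in the classical pebbling of a tree. A recursive construction of a different kind, for a box of fixed dimension and Lipschitz Hessians, appears in~\cite{box}.

Fix three $C^\infty$ functions on $\R$:
\begin{itemize}[itemsep=0pt]
\item $\sigma$ is non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
\item $\beta$ is non-decreasing, equal to $0$ on $(-\infty,-2]$ and to a constant $\bar\beta$ on $[5,\infty)$, and $\beta'\ge2$ on $[-1,4]$;
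\item $H$ is even and convex, $H(0)=0$, and $H'=1$ on $[1,\infty)$.
\end{itemize}
Below, $C$ denotes constants that depend only on these three functions. Let $h\ge1$ and $q\ge2^{10}$ be integers. For $z\in\R^q$ and $1\le i\le q$, define
\[
Y_i(z)=\sigma(z_i-3)\,\sigma\Bigl(1-2\sum_{l\ne i}\sigma(z_l-1)\Bigr)\in[0,1].
\]

\begin{lemma}\label{lem:Y}
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0pt]
\item $Y_i(z)=1$ if $z_i\ge4$ and $z_l\le1$ for all $l\ne i$.
\item For each $z$, at most one index $i$ has $Y_i(z)>0$.
\item $\nabla_iY_i\ge0$, with equality if $z_i\ge4$. For $l\ne i$, $\nabla_lY_i\le0$, with equality if $z_l\le1$.
\item $\|\nabla Y_i\|\le C$ and $\|\nabla^2Y_i\|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Points (i) and (iii) are immediate. If $Y_i(z)>0$, then $z_i>3$ and $z_l<2$ for $l\ne i$, which gives (ii). The function $\Sigma(z)=\sum_{l\ne i}\sigma(z_l-1)$ is non-negative and its Hessian is diagonal, with norm at most $\|\sigma''\|_\infty$. Hence $\|\nabla\Sigma\|^2\le2\|\sigma''\|_\infty\Sigma$. This proves (iv) where $\Sigma\le1/2$, and $Y_i$ vanishes on the open set where $\Sigma>1/2$.
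\end{proof}

For $j=0,\dots,h$ put
\[
s_j=\Bigl\lceil\frac{10(2j+4)}{\log_2q}\Bigr\rceil,\qquad w_j=2^{j/2+1},\qquad b_j=\frac{w_j}{\sqrt{s_j}},\qquad R_j=2R_{j-1}+\bar\beta s_jb_j,
\]
with $R_{-1}=0$. Since $s_j\le2j+4\le w_j^2$, we have
\begin{equation}\label{R}
b_j\ge1,\qquad R_j=2^j\bar\beta\sum_{i\le j}2^{-i}\sqrt{s_i}\,w_i\le C2^j .
\end{equation}
Take the complete binary tree with leaves at level $0$ and root $o$ at level $h$. The left and right children of a node $v$ are denoted by $v'$ and $v''$. To each level $j$ we reserve two \emph{blocks} of variables, each made of $s_j$ groups of $q$ variables; all groups are disjoint. This is possible if
\begin{equation}\label{dim}
n\ge2q(h+1)(h+4).
\end{equation}
The root and all left children use the first block of their level, and all right children use the second.

Each node $v$ of level $j$ has a \emph{key} $(i_1,\dots,i_{s_j})\in\{1,\dots,q\}^{s_j}$, which selects one \emph{key variable} in each group of its block. Given $x\in\R^n$, let $z^a\in\R^q$ be the $a$-th group of that block divided by $b_j$, and set
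\begin{gather*}
t_v(x)=\frac5{s_j}\sum_{a=1}^{s_j}Y_{i_a}(z^a)\in[0,5],\qquad
P_v(x)=b_j\sum_{a=1}^{s_j}\beta(z^a_{i_a})\in[0,\bar\beta s_jb_j],\\
U_v=\sigma(t_v-1),\qquad V_v=1-\sigma(t_v-2),\qquad Z_v=\sigma(t_v-4).
\end{gather*}
For a leaf, let $W_v=1$ and $F_v=P_v$. For a node of level $j\ge1$, let
\begin{equation}\label{F}
\begin{split}
W_v&=1-(1-U_v)(1-Z_{v'}Z_{v''}),\\
F_v&=V_v\,(F_{v'}+Z_{v'}F_{v''})+(1-V_v)\,2R_{j-1}+W_vP_v .
\end{split}
\end{equation}
The hard function is
\[
f(x)=\sum_{i=1}^nH(x_i)-F_o(x).
\]
The term $P_v$ pushes the key variables of $v$ upwards once both children are complete. As $t_v$ grows, $U_v$ first makes this push self-sustaining, $V_v$ then replaces the subtree by its maximal value, and $Z_v$ finally activates the next node.

It is useful to regard $F_v$ also as a function of independent arguments $t_u$ and $P_u$, varying in the ranges above. By induction on the level, $0\le F_v\le R_j$ and $F_v$ is non-decreasing in every argument. Indeed, $U$, $Z$ and $W$ are non-decreasing, $V$ is non-increasing, and $F_{v'}+Z_{v'}F_{v''}\le2R_{j-1}$. In particular,
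\begin{equation}\label{range}
f(0)-\inf f\le R_h\le C2^h .
\end{equation}
Whatever the values of the other arguments, we also have
\begin{align}
F_v&=2R_{j-1}+P_v&&\text{if $t_v\ge3$ or $v$ is a leaf},\label{closed}\\
F_v&=V_vF_{v'}+(1-V_v)2R_{j-1}+U_vP_v&&\text{if }t_{v'}\le4 .\label{open}
\end{align}

We call $v$ \emph{closed} at $x$ if $t_v(x)\ge4$, and \emph{open} otherwise. The nodes \emph{live} at $x$ are defined from the top. The root is live; if $v$ is live and open, then $v'$ is live; and if in addition $v'$ is closed, then $v''$ is live. Two facts will be used repeatedly.
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item By induction, each level has at most one live open node. Hence each block is used by at most one live node.
\item By~\eqref{closed} and~\eqref{open}, in a neighborhood of $x$ the value of $F_o$ does not depend on the arguments $t_u,P_u$ of the nodes that are not live at $x$.
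\end{enumerate}

We first check that smoothness does not deteriorate with the size of the tree.

\begin{lemma}\label{lem:smooth}
The function $f$ is $C^\infty$ and $\|\nabla^2f\|\le L_0$, where $L_0$ is independent of $n$, $h$, $q$ and the keys.
\end{lemma}

\begin{proof}
The first claim is clear, and $H''$ is bounded, so it suffices to consider $F_o$. Fix a unit vector $\xi$ and denote by dots the derivatives along $\xi$. Let $\xi_j$ be the norm of the part of $\xi$ lying in the blocks of levels $j$ and $j-1$ (level $0$ only, if $j=0$). Then $\sum_j\xi_j^2\le2$.

Say that a function $\Phi$ has \emph{scale $j$} if
\[
|\Phi|\le C,\qquad|\dot\Phi|\le C\xi_j/w_j,\qquad|\ddot\Phi|\le C\xi_j^2/w_j^2 .
\]
For a node $u$ of level $i\in\{j-1,j\}$, Lemma~\ref{lem:Y}(iv) and the Cauchy-Schwarz inequality give
\[
|\dot t_u|\le\frac{C\xi_j}{\sqrt{s_i}\,b_i},\qquad|\ddot t_u|\le\frac{C\xi_j^2}{s_ib_i^2},\qquad
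|\dot P_u|\le C\sqrt{s_i}\,\xi_j,\qquad|\ddot P_u|\le\frac{C\xi_j^2}{b_i}.
\]
As $\sqrt{s_i}\,b_i=w_i$ and $b_i\ge1$, both $t_u$ and $P_u/w_j^2$ have scale $j$. The same is then true of $U_u,V_u,Z_u$, and of sums and products of a bounded number of such functions.

Let $v$ have level $j\ge1$ and fix $x$. If $v'$ is open at $x$, apply~\eqref{open}. If it is closed, substitute~\eqref{closed} for $F_{v'}$ in~\eqref{F}. In both cases, near $x$,
\[
F_v=E+D\,F_u
\]
for a single child $u$, where $0\le D\le1$ and, by~\eqref{R}, $D$ and $E/w_j^2$ have scale $j$. Let $\mu_j$ and $\mu_j'$ be the suprema of $|\dot F_v|$ and $|\ddot F_v|$ over all $x$ and all nodes of level $j$, with $\mu_{-1}=\mu'_{-1}=0$. Since $0\le F_u\le Cw_j^2$, the product rule gives
\[
\mu_j\le\mu_{j-1}+Cw_j\xi_j,\qquad \mu'_j\le\mu'_{j-1}+C\xi_j^2+C\xi_j\mu_{j-1}/w_j .
\]
These bounds also hold for $j=0$, where $F_v=P_v$. Therefore
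\[
\mu'_h\le C\sum_{i\le j}2^{(i-j)/2}\xi_i\xi_j\le C\sum_{i\le j}2^{(i-j)/2}(\xi_i^2+\xi_j^2)\le C.\qedhere
\]
\end{proof}

The next lemma controls the two terms of~\eqref{gap}. Its second part will exclude spurious stationary points on the boundary of a ball whose radius is only of order $\sqrt{s_h2^h}$.

\begin{lemma}\label{lem:gap}
For every $x\in\R^n$,
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0pt]
\item if $t_o(x)<5$, then $\|\nabla f(x)\|_\infty\ge1$;
\item $\nabla f(x)^Tx\ge-70\sqrt{s_h2^h}\,\|\nabla f(x)\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define weights at $x$ by $\pi_o=1$, $\pi_{v'}=\pi_vV_v$ and $\pi_{v''}=\pi_vV_vZ_{v'}$. Nodes of positive weight are live, and the partial derivative of $F_o$ with respect to the argument $P_v$ is $\pi_vW_v$. The chain rule, the monotonicity of $F_o$ in its arguments, (L1), (L2) and Lemma~\ref{lem:Y}(iii) give the following alternative.
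\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item If $x_i$ is a key variable of a live node $v$ of level $j$, then $\nabla_iF_o\ge\pi_vW_v\beta'(x_i/b_j)\ge0$, and $\nabla_iF_o=0$ if $x_i\ge5b_j$.
\item For every other variable, $\nabla_iF_o\le0$, with equality if $x_i\le1$.
\end{enumerate}

To prove (i), assume that $\|\nabla f(x)\|_\infty<1$. We show by induction on the level $j$ of $v$ that $\pi_v=1$ implies $t_v=5$. First, $W_v=1$. This is clear if $v$ is a leaf or $t_v\ge2$. Otherwise $V_v=1$, so $\pi_{v'}=1$, and the induction hypothesis gives $Z_{v'}=1$. Then $\pi_{v''}=1$, so $Z_{v''}=1$ as well, and again $W_v=1$.

By (a), a key variable of $v$ now satisfies $\nabla_if\le H'(x_i)-\beta'(x_i/b_j)$. The right-hand side is at most $-1$ if $x_i\le-1$, and at most $1-2$ if $-1\le x_i\le4b_j$. Hence $x_i>4b_j$. By (L1) and (b), every other variable in the block of $v$ satisfies $\nabla_lf\ge H'(x_l)$, and hence $x_l<1\le b_j$. Lemma~\ref{lem:Y}(i) gives $t_v=5$. Taking $v=o$ proves (i).

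To prove (ii), note that $x_iH'(x_i)\ge0$. Thus $x_i\nabla_if<0$ forces $x_i\nabla_iF_o>0$. By (a) and (b), this can only happen for a key variable of a live node, with $0<x_i<5b_j$. By (L1), the sum of these variables is at most
\[
\sum_{j=0}^h2s_j\cdot5b_j\le10\sqrt{s_h}\sum_{j=0}^hw_j\le70\sqrt{s_h2^h}.\qedhere
\]
\end{proof}

\subsection{A lower bound for all methods}
A \emph{method} generates points $y^1,y^2,\dots\in\R^n$, where $y^k$ is a measurable function of a random seed and of the values and derivatives of all orders of the objective at $y^1,\dots,y^{k-1}$. The point it returns is counted among these, and is repeated after termination.

The keys at low levels are short, so a method will guess some of them. We show that such guesses save only a fraction of the work.

\begin{proposition}\label{prop:query}
Let the keys be independent and uniformly distributed, and run any method on $f$. With probability at least $3/4$, we have $t_o(y^k)<1$ for all $k\le2^{h-1}$.
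\end{proposition}

\begin{proof}
We may fix the seed. Say that $v$ is \emph{found} at $x$ if it is live and $t_v(x)\ge1$. Say that $v$ is \emph{exposed} at $x$ if it is live and at least one of the following holds: it is found, it is a leaf, or both its children are closed. Let $k_v^l\le k_v^e\le k_v^f$ be the first indices $k$ for which $v$ is live, exposed and found at $y^k$, respectively ($\infty$ if there is none). We call a node $v$ of level $j$ \emph{lucky} if
\[
k_v^e=k_v^f<k_v^l+2^j .
\]

\emph{Step 1: $v$ is lucky with probability at most $2^{-j-4}$.}
Fix all other keys. They determine the set of points at which $v$ is live. Let $f^v$ be obtained from $f$ by replacing the arguments $t_v$ and $P_v$ with $0$; this function does not depend on the key of $v$.

If $v$ is not exposed at $x$, then $f=f^v$ near $x$. When $v$ is not live, this is (L2). When it is live, it is not a leaf, $t_v(x)<1$ and one child is open. Then, near $x$, we have $U_v=Z_v=W_v=0$ and $V_v=1$ in both functions.

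Let $\bar y^1,\bar y^2,\dots$ be the points generated on $f^v$, and let $\bar k$ be the first index for which $v$ is live at $\bar y^k$. By the previous paragraph, $y^k=\bar y^k$ for all $k\le k_v^e$. If $v$ is lucky, then $k_v^l=\bar k<\infty$ and $t_v(\bar y^k)\ge1$ for some $k$ with $\bar k\le k<\bar k+2^j$. These $2^j$ points do not depend on the key of $v$. At a fixed point, $t_v\ge1$ requires at least $s_j/5$ of the terms $Y_{i_a}(z^a)$ to be positive. These events are independent, and each has probability at most $1/q$ by Lemma~\ref{lem:Y}(ii). So the probability that $t_v\ge1$ is at most
\[
2^{s_j}q^{-s_j/5}\le q^{-s_j/10}\le2^{-2j-4}.
\]
A union bound completes Step 1.

\emph{Step 2: $k_v^f\ge k_v^l+N_v$,} where $N_v\le2^j$ is the number of leaves in the subtree of $v$ whose path to $v$, endpoints included, contains no lucky node.
We use induction on $j$. There is nothing to prove if $v$ is lucky or if $k_v^f\ge k_v^l+2^j$. In the remaining case, $k_v^l\le k_v^e<k_v^f<k_v^l+2^j$, so $v$ is not a leaf. At index $k_v^e$, the node $v$ is live and open and both its children are closed. Hence $v''$ is found there, and $k_v^f\ge k_{v''}^f$. The definition of live nodes also gives $k_{v''}^l\ge k_{v'}^f$ and $k_{v'}^l\ge k_v^l$. Therefore
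\[
k_v^f\ge k_{v''}^l+N_{v''}\ge k_{v'}^l+N_{v'}+N_{v''}\ge k_v^l+N_v .
\]

By Step 1, the path from a given leaf to the root contains a lucky node with probability at most $\sum_j2^{-j-4}\le1/8$. By Markov's inequality, $N_o\ge2^{h-1}$ with probability at least $3/4$. The root is always live, so Step 2 then gives $k_o^f\ge1+2^{h-1}$.
\end{proof}

A rescaling now shows that Corollary~\ref{cor:upper} is optimal.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $\Delta\in(0,\infty]$ and $n\ge2^{30}(\log_2K)^3$, and let $Q$ be as in~\eqref{Q}. For every method there is a $C^\infty$ function $\varphi\in\mathcal F(L,\Delta)$ such that, with probability at least $3/4$, no point $y^k$ with $k\le cQ$ is feasible and satisfies $G(y^k)\le\eta$.
\end{theorem}

\begin{proof}
Let $c_1\in(0,1]$ be a small absolute constant, fixed below, and $c=c_1/4$. If $c_1Q<2$, the claim is void. Otherwise put
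\[
h=\lfloor\log_2(c_1Q)\rfloor\ge1,\qquad q=\lfloor n^{1/3}\rfloor\ge2^{10},\qquad \ell=\log_2K\ge1 .
\]
Since $Q\le K^2$, we have $h\le2\ell$. Hence $2q(h+1)(h+4)\le36q\ell^2\le n$, which is~\eqref{dim}. Moreover, $\log_2q\ge\frac14\log_2(2n)$, so that
\[
s_h\le1+\frac{320\,\ell}{\log_2(2n)}\le\frac{321}\rho,\qquad s_h2^h\le321c_1K^2 .
\]
Let $\lambda=4L_0\tau/K$ and $\varphi(x)=(L\lambda^2/L_0)f(x/\lambda)$. Then $\nabla\varphi(x)=(4\eta/\tau)\nabla f(x/\lambda)$, and this gradient is $L$-Lipschitz by Lemma~\ref{lem:smooth}. Using~\eqref{range}, we get
\[
\varphi(0)-\varphi^*\le C2^h\frac{\eta^2}{L\tau^2}\le Cc_1\Delta,\qquad
70\lambda\sqrt{s_h2^h}\le280L_0\sqrt{321c_1}\,\tau .
\]
Fix $c_1$ so that $Cc_1\le1$ and $280L_0\sqrt{321c_1}\le1/2$. Then $\varphi\in\mathcal F(L,\Delta)$. By~\eqref{gap} and Lemma~\ref{lem:gap}, every $x\in\B$ with $t_o(x/\lambda)<5$ satisfies
\[
G(x)\ge\frac\tau2\|\nabla\varphi(x)\|_\infty\ge2\eta .
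\]
A method applied to $\varphi$ defines a method applied to $f$, with points $y^k/\lambda$. Since $2^{h-1}\ge cQ$, Proposition~\ref{prop:query} proves the claim on average over the keys, and hence for at least one choice of them.
\end{proof}

\section{Conclusions}\label{sec:conc}
We have turned the convergence theorem of~\cite{CDLR} into a dimension-free bound on the total number of iterates that miss a given accuracy. The bound holds up to the exact threshold $\epsilon=2/(\tau^2nL)$. For $n\ge2^{30}(\log_2K)^3$, Corollary~\ref{cor:upper} and Theorem~\ref{th:lower} show that the evaluation complexity of finding a point with $G\le\eta$ is
\[
\Theta\Bigl(1+K^2\min\Bigl\{\frac{\Delta}{L\tau^2},\ \frac{\log(2n)}{\log K},\ 1\Bigr\}\Bigr),\qquad K=\frac{L\tau^2}\eta,
\]
for deterministic and randomized methods alike. It is attained by \AS\ with fixed line search parameters and coefficients $m^k$ of order $1/L$. Thus, in contrast with the convex case, the geometry of the $\ell_1$-ball saves at most a logarithmic factor in this range of dimensions. Our upper bounds hold for every $n$, but we have not determined the optimal complexity for smaller $n$.

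\end{document}
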